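# Exceptional sets in covariance estimation for associated random variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a strictly stationary associated sequence of uniform variables, Henriques and Oliveira proved that the histogram estimator of the covariance between indicator functions is asymptotically normal at every point $(s,t)$ if $\sum_n\mathrm{Cov}^{1/3}(X_1,X_n)<\infty$. For every $r>0$, we determine exactly the sets on which asymptotic normality can fail when $\sum_n n^{r-1}\mathrm{Cov}(X_1,X_{n+1})<\infty$. They are the subsets of $\{s\in E\text{ or }t\in E\}$, where $E$ is arbitrary if $r\le 3/2$, has zero Bessel capacity $C_{2-3/r,r}$ if $3/2<r<2$, has zero logarithmic capacity if $r=2$, and is empty if $r>2$. For $3/2\le r\le2$ the largest Hausdorff dimension of $E$ is $4-2r$. In our examples the normalized error tends to infinity in probability. We give a similar characterization for the rates of the mean square error.

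## 1 Introduction

Let $X_n$, $n\ge1$, be a strictly stationary sequence of random variables, uniform on $[0,1]$ and associated in the sense of Esary, Proschan, Walkup [7]: bounded coordinatewise nondecreasing functions of the sequence are nonnegatively correlated. The limiting covariance of the empirical process is built from the nonnegative functions
$$\varphi_k(s,t)=\mathrm P(X_1\le s,X_{k+1}\le t)-st,\qquad k\ge1 .$$
In particular, its limiting variance is $\Gamma(s,s)=s(1-s)+2\sum_k\varphi_k(s,s)$. Henriques, Oliveira [9] studied the estimator
$$\widehat\varphi_{k,n}(s,t)=\frac1{n-k}\sum_{i=1}^{n-k}I_{[0,s]}(X_i)I_{[0,t]}(X_{i+k})-st. \tag{1}$$
Write $c_j=\mathrm{Cov}(X_1,X_{j+1})=\iint\varphi_j$. They showed that $\sqrt n(\widehat\varphi_{k,n}-\varphi_k)(s,t)$ has a gaussian limit at every point if $\sum c_j^{1/3}<\infty$. For $c_j=O(j^{-r})$ this requires $r>3$, and under the same requirement they obtained mean square errors of order $1/n$.

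The exponent $1/3$ comes from a bound on $\varphi_j$ in terms of $c_j$. Demichev [6] found the optimal exponent in that bound, which is $1/2$ up to a logarithmic factor, so $r>2$ suffices. Convergence of the whole empirical process in $\mathrm D[0,1]$ was proved by Louhichi [10] for $r>4$. In $L^2[0,1]$, Morel, Suquet [11] gave a criterion that amounts to $\int_0^1\Gamma(s,s)\,ds<\infty$. These results concern all points at once, or an average over the points. We ask instead on which sets of points the conclusions of [9] can fail when
$$\sum_{j\ge1}j^{r-1}c_j<\infty. \tag{2}$$

The answer is a capacity condition. Let $\mathcal D$ be the family of half-open dyadic subintervals of $[0,1)$, and let $3Q$ be the union of $Q$ and the two adjacent intervals of the same length. For $\nu>0$, call $E\subset(0,1)$ *$\nu$-polar* if there are weights $f_Q\ge0$ such that
$$\sum_{Q\in\mathcal D}|Q|^{4-2\nu}f_Q^{\nu}<\infty,\qquad \sum_{Q\ni s}f_Q=\infty\quad\text{for all }s\in E. \tag{3}$$
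We call the first sum the *cost* of the weights. Adding to each weight those of its neighbours shows that $s\in Q$ may be replaced by $s\in3Q$. Using the interior of $3Q$ shows that each polar set lies in a polar $G_\delta$ set. There are three regimes.

- If $\nu\le3/2$, every set is polar: take $f_Q=1/(l+1)$ for $|Q|=2^{-l}$.
- If $\nu>2$, only the empty set is polar, because $f_Q=O(|Q|^{2-4/\nu})$.
- If $3/2<\nu\le2$, the largest Hausdorff dimension of a polar set is $4-2\nu$. Indeed, for $\varepsilon>0$ each point of $E$ lies in infinitely many $Q$ with $f_Q\ge|Q|^\varepsilon$, and $\sum|Q|^{4-2\nu+\nu\varepsilon}$ converges over these $Q$. Conversely, a self-similar Cantor set of dimension $4-2\nu$ (a point, if $\nu=2$) meets $O(2^{l(4-2\nu)})$ intervals of length $2^{-l}$, and we may give these the weight $1/(l+1)$.

In the last regime, the Borel polar sets are those of zero Bessel capacity $C_{2-3/\nu,\nu}$ on the line. For $\nu=2$ this means zero logarithmic capacity. This classical identification follows from Wolff's inequality [8]; see [1, Chapter 4], [2] and, for $\nu=2$, [3]. Our proofs use only (3).

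For $E\subset(0,1)$ put $E^+=\{(s,t)\in(0,1)^2:s\in E\text{ or }t\in E\}$. Our main result, Theorem 6, is that for every $r>0$ the sets $E=\{s:\Gamma(s,s)=\infty\}$ arising under (2) are exactly the $r$-polar $G_\delta$ sets. The estimator is asymptotically normal off $E^+$, and the sequence can be chosen so that the normalized error diverges on all of $E^+$. In particular, $c_j=O(j^{-r})$ with $r>3/2$ gives asymptotic normality almost everywhere, whereas $c_j=o(j^{-3/2})$ allows it to fail throughout $(0,1)^2$.

The case $r>2$ already follows from [6]. We know of no earlier description of these exceptional sets for $r\le2$. The statement for $r=2$ resembles Beurling's theorem on Fourier series of finite Dirichlet integral [4]. To reach it we cannot afford a logarithmic loss, and we estimate whole blocks of lags rather than each $\varphi_j$ separately.

All sequences $X_n$ below are strictly stationary, associated and uniform on $[0,1]$. The letters $c,C$ denote positive constants that may change from line to line. For $0<\beta\le1$ we put
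$$E_\beta=\Big\{s\in(0,1):\sum_{j\ge1}j^{\beta-1}\varphi_j(s,s)=\infty\Big\}.$$
The set $E_1=\{s:\Gamma(s,s)=\infty\}$ governs asymptotic normality. The sets with $\beta<1$ govern the error rates.

## 2 Convergence outside a polar set

We use the following comparison, due to Newman [13]. If $\overline G\pm G$ and $\overline G'\pm G'$ are bounded nondecreasing functions of associated variables, then
$$|\mathrm{Cov}(G,G')|\le\mathrm{Cov}(\overline G,\overline G'). \tag{4}$$
To see this, add the nonnegative numbers $\mathrm{Cov}(\overline G+G,\overline G'\mp G')$ and $\mathrm{Cov}(\overline G-G,\overline G'\pm G')$.

Fix $s$, let $\psi_a(x)$ be the point of $[s-a,s+a]$ nearest to $x$, and extend $\varphi_j$ by zero outside the unit square. Let $B,B'$ be finite index sets with $\max B<\min B'$. Suppose that $G$ is a function of $\psi_a(X_i)$, $i\in B$, and $G'$ a function of $\psi_a(X_i)$, $i\in B'$, with Lipschitz constants $L$ and $L'$ in each coordinate. Take $\overline G=L\sum_{B}\psi_a(X_i)$, and similarly $\overline G'$. Then (4) and Hoeffding's formula give
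$$|\mathrm{Cov}(G,G')|\le LL'\sum_{i\in B}\sum_{i'\in B'}\iint_{[s-a,s+a]^2}\varphi_{i'-i}. \tag{5}$$

For $m\ge0$ and a sequence $u_j$, write
$$[u]_m=2^{-m}\sum_{2^m\le j<2^{m+1}}u_j,\qquad \Phi_m=2^{-m}\sum_{2^m\le j<2^{m+3}}\varphi_j .$$
Our first theorem passes from integrals near $(s,s)$ to values at that point.

**Theorem 1** *Let $s\in(0,1)$, $0\le\gamma<1$ and $\eta=(1-\gamma)/4$. Suppose that the numbers $h_m$, $m\ge0$, satisfy*
$$h_0\ge1,\qquad 2^{-1/(2-\eta)}\le h_{m+1}/h_m\le\vartheta<1, \tag{6}$$
$$\iint_{[s-a,s+a]^2}\Phi_m\le C_0\,h_m^{4-\gamma}a^\gamma\qquad\text{for all }m\ge0,\ a\ge h_m. \tag{7}$$
*Then $[\varphi(s,s)]_m\le Ch_m^2$ for all $m$, where $C$ depends only on $\gamma,\vartheta,C_0$.*

**Proof:** Note that $h_{m+1}\ge h_m/2$. Let $J_p=(s-2h_p,s+2h_p)$. Let $\mathcal T_p$ be the class of functions on $[0,1]$ that are bounded by 1 in absolute value, vanish outside $J_p$ and have Lipschitz constant at most $1/h_p$.

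Given $m$, put $n=2^m$ and $x_p=h_p/h_m$. Let $B=\{1,\dots,n\}$, and let $B'$ be any of $B+2n$, $B+3n$, $B+4n$. Denote by $A(g)$ and $A'(g)$ the averages of $g(X_i)$ over $B$ and $B'$. For nonnegative $u_j$,
$$[u]_{m+1}\le\frac32\max_{B'}\frac1{n^2}\sum_{i\in B}\sum_{i'\in B'}u_{i'-i}. \tag{8}$$
The differences $i'-i$ lie between $n$ and $5n$, and each occurs at most $n$ times. So if $p\le m$ and $G,G'$ are as in (5), with $a=2h_p$ and Lipschitz constants $L/n$ and $L'/n$, then (7) gives
$$|\mathrm{Cov}(G,G')|\le CLL'h_m^4x_p^\gamma. \tag{9}$$

The main point is to show that observations rarely cluster in a very short interval. Let $\pi_l(q)=[u]_l$ for $u_j=\mathrm P(X_1\in J_q,X_{j+1}\in J_q)$. We shall prove by induction on $l$ that, for a large constant $K$,
$$\pi_l(q)\le Kh_l^2(h_q/h_l)^{1/2},\qquad q\ge l. \tag{10}$$
In the first two steps the constants $C$ do not depend on $K$, and we assume $K^{4/5}\ge4$.

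*Step 1:* If (10) holds for all $l<m$, then for all $p\ge0$ and $g\in\mathcal T_p$,
$$\mathrm{Var}\,A(g)\le CKh_m^2\min(x_p^\eta,x_p^{1/2}). \tag{11}$$

Put $u_j=|\mathrm{Cov}(g(X_1),g(X_{j+1}))|$ and let $l<m$. If $l\le p$, then $[u]_l\le\pi_l(p)+16h_p^2$. If $l>p$, then (5) and (7) give $[u]_l\le Ch_l^2(h_l/h_p)^{2-\gamma}$. In both cases
$$[u]_l\le CKh_l^2\min(h_p/h_l,h_l/h_p)^{1/2}.$$
Also $\mathrm{Var}\,g(X_1)\le4h_p\le4h_0^2(h_p/h_0)^{1/2}$. By (6), $2^lh_l^{2-\eta}$ is nondecreasing, so $2^{l-m}h_l^2\le h_m^2x_l^\eta$ for $l\le m$. Expanding the variance, we get
$$\mathrm{Var}\,A(g)\le CKh_m^2\sum_{l=0}^m x_l^\eta\min(x_p/x_l,x_l/x_p)^{1/2}.$$
The $x_l$ decrease geometrically, $x_m=1$ and $\eta\le1/4$. The sum is therefore at most $Cx_p^\eta$ if $p\le m$, and at most $Cx_p^{1/2}$ if $p>m$. This is (11).

*Step 2:* We prove (10). For $l=0$ it follows from $\pi_0(q)\le4h_q$. Assume it for $l\le m$, and let $q\ge m+1$. Put
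$$N=A(I_{J_q}),\qquad N'=A'(I_{J_q}),\qquad R=K^{4/5}x_q^{-1/2}\ge4.$$
We claim that
$$\mathrm E(NN')\le CK^{4/5}h_m^2x_q^{1/2}. \tag{12}$$
If $Rh_m\ge h_0$, this follows from $\mathrm E(NN')\le\mathrm EN\le4h_q\le4Rh_mh_q$.

Otherwise choose $p\le m$ with $R/2<x_p\le R$. The function $g(x)=\min\{1,(2-|x-s|/h_p)_+\}$ belongs to $\mathcal T_p$. It equals 1 on $J_q$, since $h_p\ge2h_q$, and $\mathrm EA(g)\le3h_p$. Define
$$G=(A(g)-4h_p)_+,\qquad G'=(A'(g)-4h_p)_+.$$
If $N>8h_p$ then $G\ge N/2$, and likewise for $N'$. Hence
$$NN'\le8h_p(N+N')+4GG'.$$
The inequality $(y-h)_+\le y^2/(4h)$ and (11) give
$$\mathrm EG'=\mathrm EG\le\frac{\mathrm{Var}\,A(g)}{4h_p}\le CKh_mx_p^{\eta-1}.$$
By (9), $\mathrm{Cov}(G,G')\le Ch_m^2x_p^{\gamma-2}$. Consequently
$$\mathrm E(NN')\le Ch_m^2\big(x_px_q+K^2x_p^{2\eta-2}+x_p^{\gamma-2}\big)\le Ch_m^2\big(Rx_q+K^2R^{-3/2}+R^{-1}\big),$$
which proves (12). Now (8) yields $\pi_{m+1}(q)\le CK^{4/5}h_{m+1}^2(h_q/h_{m+1})^{1/2}$. Fixing $K$ so large that $CK^{4/5}\le K$ closes the induction. Thus (11) holds for every $m$.

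*Step 3:* Let $g_p$ be the continuous function that equals 1 to the left of $s$, equals 0 to the right of $s+h_p$, and is linear in between. Put $d_0=g_0$ and $d_p=g_p-g_{p-1}$. Then $d_p\in\mathcal T_p$, and the partial sums of $\sum d_p$ converge boundedly to $I_{[0,s]}$ on $[0,1]$.

Set $e_{pq}=h_m^{-2}|\mathrm{Cov}(A(d_p),A'(d_q))|$. We bound $e_{pq}$ for $p\le q$; the same bounds hold for $e_{qp}$.

- If $q\le m$, then (9) gives $e_{pq}\le Cx_p^{\gamma-1}x_q^{-1}$.
- If $p>m$, then (11) and the Cauchy–Schwarz inequality give $e_{pq}\le Cx_p^{1/4}x_q^{1/4}$.
- If $p\le m<q$, both arguments apply, and
$$e_{pq}\le C\big(x_p^{\gamma-1}x_q^{-1}\big)^{1/6}\big(x_p^{\eta/2}x_q^{1/4}\big)^{5/6}=Cx_p^{-\eta/4}x_q^{1/24}.$$

Each bound decreases geometrically in $|p-m|$ and $|q-m|$, so $\sum_{p,q}e_{pq}\le C$. Therefore $\mathrm{Cov}(A(I_{[0,s]}),A'(I_{[0,s]}))\le Ch_m^2$, and (8) gives $[\varphi(s,s)]_{m+1}\le Ch_{m+1}^2$. Finally, $[\varphi(s,s)]_0\le1\le h_0^2$. ■

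We next show that, outside a polar set, the $h_m$ can be chosen small enough to be summed.

**Theorem 2** *Let $r>0$ and $0<\beta\le1$. If (2) holds, then $E_\beta$ is an $(r/\beta)$-polar $G_\delta$ set.*

**Proof:** The $\varphi_j$ are continuous and nonnegative, so $E_\beta$ is a $G_\delta$ set. Put $\nu=r/\beta$ and $\mu_m(Q)=\iint_{Q\times[0,1]}\Phi_m$. By (2),
$$\sum_m2^{mr}\mu_m([0,1))<\infty.$$
For $\nu\le3/2$ every set is polar. For $\nu>2$, apply Theorem 1 with $\gamma=0$ and $h_m=2^{-\lambda m}$, where $\lambda=\min(r/4,4/7)>\beta/2$. It shows that $E_\beta$ is empty.

Suppose now that $3/2<\nu\le2$. Put $\kappa=4-2\nu$, fix $\gamma\in(\kappa,1)$, and let $\delta=(\gamma-\kappa)/2$.

*Step 1:* We construct the weights. For $Q\in\mathcal D$ let
$$\theta_m(Q)=\min\Big\{1,\big(\mu_m(Q)/|Q|^4\big)^{1/(4-\gamma)}\Big\},\qquad b_m(Q)=|Q|\,\theta_m(Q).$$
Call $Q$ an *$m$-record* if $b_m(Q)$ is positive and exceeds $b_m(Q')$ for every $Q'\in\mathcal D$ strictly containing $Q$. Along the $m$-records that contain a given point, $\theta_m$ at least doubles from each to the next smaller one, and it never exceeds 1. Hence
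$$\sum_{m\text{-records }Q}\mu_m(Q)\,\theta_m(Q)^\delta\le C\mu_m([0,1)).$$

For an $m$-record put $f_{m,Q}=2^{m\beta}b_m(Q)^2$. Then
$$|Q|^\kappa f_{m,Q}^\nu=2^{mr}|Q|^4\theta_m(Q)^{4-\kappa}\le2^{mr}\mu_m(Q)\,\theta_m(Q)^{2\delta}.$$
Define $f_Q=\sum_mf_{m,Q}$ and $D_Q^\nu=\sum_mf_{m,Q}^\nu\theta_m(Q)^{-\delta}$, summing over those $m$ for which $Q$ is an $m$-record. The last two displays show that $\sum_Q|Q|^\kappa D_Q^\nu<\infty$.

Fix $Q$ and let $z_m=2^{m\beta}|Q|^2$. Since $\theta_m(Q)^2=f_{m,Q}/z_m\le1$, the definition of $D_Q$ gives
$$f_{m,Q}\le\min\big\{z_m,\ D_Q(D_Q/z_m)^{\delta/(2\nu-\delta)}\big\}.$$
Summing separately over $z_m\le D_Q$ and $z_m>D_Q$, we obtain $f_Q\le CD_Q$. So the weights $f_Q$ have finite cost.

*Step 2:* It remains to prove that, with $C$ independent of $s$,
$$\sum_jj^{\beta-1}\varphi_j(s,s)\le C\Big(1+\sum_{Q:\,s\in3Q}f_Q\Big). \tag{13}$$
Assume that the right side is finite, and let $b_m=\sup\{b_m(Q):s\in3Q\}$. Every $Q$ with $b_m(Q)>0$ is contained in an $m$-record $Q'$ with $b_m(Q')\ge b_m(Q)$, and then $3Q\subset3Q'$. Thus $\sum_m2^{m\beta}b_m^2\le\sum_{s\in3Q}f_Q$.

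With $\eta=(1-\gamma)/4$ and $\varepsilon=\min(\beta,\eta)/2$, define $h_m>0$ by
$$2^{m\beta}h_m^2=2^{-\varepsilon m}+\sum_{l\ge0}2^{-\varepsilon|m-l|}\,2^{l\beta}b_l^2 .$$
Then $h_m>b_m$, $h_0\ge1$, and $h_{m+1}/h_m$ lies between $2^{-(\beta+\varepsilon)/2}$ and $2^{-(\beta-\varepsilon)/2}$. So (6) holds.

Let $a\ge h_m$, and let $\ell$ be the smallest dyadic length that is at least $\min(a,1)$. The set $[s-a,s+a]\cap[0,1)$ is covered by at most three intervals $Q\in\mathcal D$ of length $\ell$ with $s\in3Q$. Each of them has $\theta_m(Q)<1$. For $a\le1$ this is because $b_m(Q)<h_m\le\ell$. For $a>1$ it is because $\mu_m([0,1))\le7/12$. Hence
$$\mu_m(Q)=b_m(Q)^{4-\gamma}\ell^\gamma\le2h_m^{4-\gamma}a^\gamma,$$
and (7) holds with $C_0=6$. By Theorem 1, the left side of (13) is at most $C\sum_m2^{m\beta}h_m^2$, and (13) follows. ■

The passage to the estimator follows [9], with (4) in place of Lebowitz's inequality.

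**Theorem 3** *If $(s,t)\in(0,1)^2\setminus E_1^+$, then for every $k\ge1$ the sequence $\sqrt n\,(\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t))$ converges in distribution to a centered gaussian variable.*

**Proof:** The variables $Y_i=I_{[0,s]}(X_i)I_{[0,t]}(X_{i+k})$ are stationary and associated. The functions $I_{[0,s]}(X_i)+I_{[0,t]}(X_{i+k})\pm Y_i$ are nonincreasing, so (4) gives, for all $s,t$,
$$\mathrm{Var}\sum_{i=1}^nY_i\le n+4n\sum_{j<n}\big(\varphi_j(s,s)+\varphi_j(t,t)\big). \tag{14}$$
Off $E_1^+$ this is $O(n)$, so the nonnegative covariances $\mathrm{Cov}(Y_1,Y_j)$ are summable. Newman's central limit theorem [12] applies to every stationary associated square integrable sequence with summable covariances, and it gives the result. ■

## 3 Divergence on a prescribed set

We first need weights whose sum is infinite on the given set and nowhere else. This is a dyadic version of a classical property of $G_\delta$ sets of zero capacity, due to Deny and Choquet (see [5]).

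**Lemma 1** *Let $E\subset(0,1)$ be a $\nu$-polar $G_\delta$ set. The weights in (3) can be chosen so that also $\sum_{Q:\,s\in3Q}f_Q<\infty$ for every $s\notin E$.*

**Proof:** Start from weights satisfying (3), truncated at 1. Replace $f_Q$ by $\max_{Q'}2^{-D(Q,Q')}f_{Q'}$, where $|Q'|=|Q|$ and $D(Q,Q')|Q|$ is the distance between the centres. Then (3) still holds, $f_Q\le1$, and the weights of neighbours differ by a factor of at most 2.

Write $E=\bigcap_nO_n$ with decreasing open sets $O_n\subset(0,1)$. The maximal dyadic intervals $J$ with $3J\subset O_n$ partition $O_n$. Say that $Q$ is *kept by* $(n,J)$ if $Q\subset J$ and $\sum_{Q\subset Q'\subset J}f_{Q'}\le n$. Set to zero the weights of the intervals that are never kept.

For $s\in E$ and each $n$, the kept intervals containing $s$ have total weight at least $n-1$. So (3) is preserved.

Let $s\notin E$. Then $s\in O_n$ for only finitely many $n$. If $s\in3J$, maximality of $J$ gives $6|J|\ge\mathrm{dist}(s,O_n^c)>0$. Thus only finitely many pairs $(n,J)$ have $s\in3J$.

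Fix such a pair, and consider the intervals $Q$ that it keeps and that satisfy $s\in3Q$. Let $Q_0$ be one of them. For each length between $|Q_0|$ and $|J|$ there are at most three such intervals. Each has at most four times the weight of the ancestor of $Q_0$ of that length. Those of length at least $|Q_0|$ therefore have total weight at most $12n$. As $Q_0$ is arbitrary, the pair contributes at most $12n$. ■

**Theorem 4** *Let $r>0$, $0<\beta\le1$, and let $E\subset(0,1)$ be an $(r/\beta)$-polar $G_\delta$ set. There is a sequence $X_n$ satisfying (2) and $c_j=o(j^{-r})$ for which $E_\beta=E$.*

**Proof:** We attach to each interval a random sign that persists for a prescribed time and pushes the mass of the interval to the left or to the right.

*Step 1:* We choose the persistence times. Let $\mathcal D^1$ consist of the dyadic intervals contained in $(0,1)$. Let $\mathcal D^2$ consist of the intervals of the dyadic grid translated by $1/3$ that are contained in $(0,1)$. Put $\Lambda_Q(s)=\mathrm{dist}(s,Q^c)$.

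We use the familiar one-third trick. At length $2^{-l}$, the endpoints of the two grids are at least $2^{-l}/3$ apart. So for each $s\in(0,1)$ and all large $l$, some $Q\in\mathcal D^1\cup\mathcal D^2$ of length $2^{-l}$ has $\Lambda_Q(s)\ge|Q|/6$.

Take the weights of Lemma 1 with $\nu=r/\beta$. From now on $Q$ ranges over $\mathcal D^1\cup\mathcal D^2$. Let $w_Q$ be the total weight of the members of $\mathcal D$ that have length $|Q|$ and meet $Q$; there are at most two. Put
$$n_Q=1+\big\lfloor(w_Q/|Q|^2)^{1/\beta}\big\rfloor .$$
Since $w_Q\le n_Q^\beta|Q|^2\le w_Q+|Q|^2$, we have
$$\sum_Qn_Q^r|Q|^4<\infty,\qquad \sum_{Q\ni s}n_Q^\beta|Q|^2<\infty\ \ (s\notin E),\qquad \sum_Qn_Q^\beta\Lambda_Q(s)^2=\infty\ \ (s\in E). \tag{15}$$

*Step 2:* We define the sequence. Let $U_i$ and $V_{Q,i}$, $i\in\mathbb Z$, be independent uniform variables on $[0,1]$. Put $\xi_Q(i)=1$ if
$$\max(V_{Q,i},\dots,V_{Q,i+n_Q-1})>2^{-1/n_Q},$$
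and $\xi_Q(i)=-1$ otherwise. These signs are centered, and
$$\rho_Q(j):=\mathrm E\,\xi_Q(0)\xi_Q(j)=\big(2^{1-|j|/n_Q}-1\big)_+ .$$
Thus $\rho_Q(j)\ge\sqrt2-1$ for $|j|\le n_Q/2$. The signs $\xi_Q(0)$ and $\xi_Q(j)$ are independent for $|j|\ge n_Q$.

Starting from $Q$, pass repeatedly to the right or left half of the current interval, according as its sign at time $i$ is $1$ or $-1$. This descent converges to a point $W_Q(i)$, which is uniform on $Q$. It is a nondecreasing function of the signs, as one sees at the first step where two descents separate.

For $a=1,2$, the maximal intervals $J$ of $\mathcal D^a$ partition $(0,1)$. Summing over them, define the random distribution functions
$$F_i^a(x)=\sum_J|J|\,I_{[0,x]}(W_J(i)),\qquad F_i(x)=\tfrac13\big(x+F_i^1(x)+F_i^2(x)\big),\qquad x\in[0,1].$$
Finally, let $X_i=\inf\{x\in[0,1]:F_i(x)\ge U_i\}$.

Given the signs, the $X_i$ are independent with distribution functions $F_i$. Since $\mathrm EF_i(x)=x$, each $X_i$ is uniform. The sequence is stationary. It is associated because it consists of nondecreasing functions of independent variables [7].

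*Step 3:* We prove that, for $j\ge1$,
$$\varphi_j(x,y)\le\sum_{Q:\,n_Q>j}|Q|^2I_Q(x)I_Q(y). \tag{16}$$
We have $\varphi_j(x,y)=\frac19\sum_a\mathrm{Cov}(F_0^a(x),F_j^a(y))$. Fix $a$, and let $\mathcal M$ be the family of maximal $Q\in\mathcal D^a$ with $n_Q>j$. Let $\mathcal G$ be generated by the signs at times $0$ and $j$ of the intervals of $\mathcal D^a$ contained in members of $\mathcal M$. The remaining signs of $\mathcal D^a$ at these two times are mutually independent and independent of $\mathcal G$. So $F_0^a$ and $F_j^a$ are conditionally independent given $\mathcal G$.

The descent from $J$ enters a given $Q\in\mathcal M$, $Q\subset J$, with probability $|Q|/|J|$, independently of $\mathcal G$. If it enters no member of $\mathcal M$, it uses none of the signs generating $\mathcal G$. Hence, for $i=0,j$,
$$\mathrm E(F_i^a(x)\mid\mathcal G)=\begin{cases}\inf Q+|Q|\,I_{[0,x]}(W_Q(i)),&x\in Q\in\mathcal M,\\ x,&x\notin\bigcup\mathcal M.\end{cases}$$
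Different members of $\mathcal M$ involve independent signs. The covariance therefore vanishes unless $x$ and $y$ lie in the same $Q\in\mathcal M$, and then it is at most $|Q|^2$. This proves (16).

Integration gives $c_j\le\sum_{n_Q>j}|Q|^4$. So the first part of (15) implies both (2) and $c_j=o(j^{-r})$. The second part of (15), together with (16), gives $E_\beta\subset E$.

*Step 4:* Given $\xi_Q(i)$, a descent that enters $Q$ ends uniformly in the corresponding half of $Q$. Therefore
$$\mathrm E\big(F_i(s)\mid\xi_Q(l),\,l\in\mathbb Z\big)=s-\tfrac13\Lambda_Q(s)\,\xi_Q(i). \tag{17}$$
Consider the Walsh expansion $F_i(s)=\sum_S\alpha_S\prod_{Q\in S}\xi_Q(i)$ in $L^2$, where $S$ ranges over finite sets of intervals. By (17), $\alpha_{\{Q\}}=-\Lambda_Q(s)/3$. Thus
$$\varphi_j(s,s)=\sum_{S\ne\emptyset}\alpha_S^2\prod_{Q\in S}\rho_Q(j)\ge\frac19\sum_Q\Lambda_Q(s)^2\rho_Q(j).$$
It follows that $\sum_jj^{\beta-1}\varphi_j(s,s)\ge c\sum_{n_Q\ge2}n_Q^\beta\Lambda_Q(s)^2$. Since $\sum_Q\Lambda_Q(s)^2<\infty$, the last part of (15) gives $E\subset E_\beta$. ■

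An infinite limiting variance does not by itself exclude convergence in distribution. The next theorem excludes it, by a local expansion of the kind used in Stein's method.

**Theorem 5** *For the sequence constructed in Theorem 4 with $\beta=1$, every $k\ge1$ and every $(s,t)\in E^+$,*
$$\sqrt n\,\big|\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t)\big|\longrightarrow\infty\quad\text{in probability}.$$

**Proof:** Suppose $s\in E$. If instead $t\in E$, exchange the roles of $s$ and $t$ and shift the signs by $k$ in what follows.

Let $Y_i$ be as in Theorem 3. Its conditional mean given the signs is $F_i(s)F_{i+k}(t)$. The product $F_i(s)(F_{i+k}(t)-t/3)$ has nonnegative factors that are nonincreasing in the $V$'s. Association and (17) therefore give
$$-\mathrm{Cov}(Y_i,\xi_Q(l))\ge\frac t9\,\Lambda_Q(s)\,\rho_Q(i-l). \tag{18}$$
This inequality holds for every value of $\beta$.

Fix a finite set $\mathcal S$ of intervals, let $L=\max_{\mathcal S}n_Q$, and define
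$$\zeta_i=\sum_{Q\in\mathcal S}\Lambda_Q(s)\xi_Q(i),\qquad \tau=\sum_{Q\in\mathcal S}\Lambda_Q(s)^2\sum_{j\in\mathbb Z}\rho_Q(j),$$
$$S_n=\frac1{\sqrt n}\sum_{i=1}^n(\mathrm EY_i-Y_i),\qquad \Delta_i=\sum_{|j-i|\le L}(\mathrm EY_j-Y_j).$$
Then $\mathrm{Var}(\sum_{i=1}^n\zeta_i)\le n\tau$, and (18) gives $\mathrm E(\zeta_0\Delta_0)\ge t\tau/9$.

For $L<i\le n-L$, both $\zeta_i$ and $S_n-\Delta_i/\sqrt n$ are nondecreasing in the $U$'s and $V$'s. Since $\zeta_i$ is centered, $\mathrm E[\zeta_i\arctan(S_n-\Delta_i/\sqrt n)]\ge0$. As $\zeta_i$ and $\Delta_i$ are bounded, Taylor's formula gives
$$\mathrm E[\zeta_i\arctan S_n]\ge\frac1{\sqrt n}\,\mathrm E\frac{\zeta_i\Delta_i}{1+S_n^2}-\frac{C_{\mathcal S}}n .$$
For the other $i\in\{1,\dots,n\}$ the left side is nonnegative, by association.

The sequence $\zeta_i\Delta_i$ is a bounded stationary function of an independent, identically distributed sequence. By the ergodic theorem its averages converge in $L^1$ to $\mathrm E(\zeta_0\Delta_0)$. Summing over $i$, we get
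$$\frac\pi2\sqrt\tau\ \ge\ \mathrm E\Big[\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\,\arctan S_n\Big]\ \ge\ \frac{t\tau}9\,\mathrm E\frac1{1+S_n^2}-o(1).$$
Since $\sum_j\rho_Q(j)\ge cn_Q$, (15) allows us to make $\tau$ arbitrarily large. Hence $\mathrm E(1+S_n^2)^{-1}\to0$, that is, $|S_n|\to\infty$ in probability. ■

We can now collect the two directions.

**Theorem 6** *Let $r>0$.*

*(a) A set $E\subset(0,1)$ equals $\{s:\Gamma(s,s)=\infty\}$ for some sequence satisfying (2) if and only if it is an $r$-polar $G_\delta$ set.*

*(b) Let $k\ge1$ and $H\subset(0,1)^2$. There is a sequence satisfying (2) for which $\sqrt n(\widehat\varphi_{k,n}-\varphi_k)$ has a gaussian limit at no point of $H$ if and only if $H\subset E^+$ for some $r$-polar set $E$.*

*(c) Let $3/2\le r\le2$. If $c_j=O(j^{-r})$, then $E_1$ has Hausdorff dimension at most $4-2r$. There is a sequence with $c_j=o(j^{-r})$ for which the divergence in Theorem 5 holds with a set $E$ of dimension $4-2r$. For $r=3/2$ one may take $E=(0,1)$.*

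**Proof:** Part (a) is Theorems 2 and 4 with $\beta=1$.

In (b), necessity follows from Theorems 2 and 3. For sufficiency, enlarge $E$ to a polar $G_\delta$ set and apply Theorems 4 and 5.

In (c), condition (2) holds for every exponent $r'<r$. So $E_1$ is $r'$-polar for all such $r'$, which gives the bound on the dimension. For the examples, apply Theorems 4 and 5 to the polar sets described in the Introduction. ■

## 4 Error rates

Write $\mathrm{MSE}_n(s,t)=\mathrm E(\widehat\varphi_{k,n}(s,t)-\varphi_k(s,t))^2$, with $k\ge1$ fixed. The estimator is unbiased, and $\sum_{j<n}\varphi_j\le n^{1-\beta}\sum_jj^{\beta-1}\varphi_j$. So (14) gives
$$\mathrm{MSE}_n(s,t)=O(n^{-\beta})\qquad\text{for }(s,t)\in(0,1)^2\setminus E_\beta^+,\quad 0<\beta\le1. \tag{19}$$
Together with Theorem 5, this shows that Theorem 6(b) also describes the sets on which the rate $O(1/n)$ can fail. Slower rates are governed by other capacities.

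**Theorem 7** *Let $r>0$, $0<\beta<1$ and $H\subset(0,1)^2$. There is a sequence satisfying (2) such that*
$$\sum_{n>k}n^{\beta-1}\,\mathrm{MSE}_n(s,t)=\infty\qquad\text{for all }(s,t)\in H$$
*if and only if $H\subset E^+$ for some $(r/\beta)$-polar set $E$.*

**Proof:** By (14) and $\sum_{n>j}n^{\beta-2}\le Cj^{\beta-1}$, the series converges off $E_\beta^+$. Theorem 2 then gives necessity.

For sufficiency, enlarge $E$ to a polar $G_\delta$ set and take the sequence of Theorem 4. As in Theorem 5, we may suppose $s\in E$. The sums $T_Q=\sum_{i=1}^n\xi_Q(i)$ are centered and independent for different $Q$. By (18),
$$\Big|\mathrm{Cov}\Big(\sum_{i=1}^nY_i,T_Q\Big)\Big|\ge\frac t9\,\Lambda_Q(s)\,\mathrm{Var}\,T_Q,$$
and $\mathrm{Var}\,T_Q\ge cn^2$ when $n\le n_Q$. Bessel's inequality gives
$$\mathrm{MSE}_{n+k}(s,t)\ge c\,t^2\sum_{Q:\,n_Q\ge n}\Lambda_Q(s)^2 .$$
The series in the statement is therefore at least $c\,t^2\sum_Qn_Q^\beta\Lambda_Q(s)^2$, which is infinite by (15). ■

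Suppose that $c_j=O(j^{-r})$, $0<\beta\le1$ and $3/2<r/\beta<2$. By (19) and Theorem 2, the mean square error is $O(n^{-\beta})$ off $E_\beta^+$, and $E_\beta$ has Hausdorff dimension at most $4-2r/\beta$. This bound on the dimension cannot be lowered, as one sees by applying Theorems 4 and 7 with exponents $\beta'<\beta$ close to $\beta$.

Finally, the same estimates cover the mean integrated square error, $\mathrm{MISE}_n=\iint\mathrm{MSE}_n$. Let (2) hold with $3/2<r\le2$, and take $\beta=1$ in (13). Hölder's inequality gives
$$\sum_{Q\in\mathcal D}|Q|f_Q\le\Big(\sum_{Q\in\mathcal D}|Q|^{4-2r}f_Q^r\Big)^{1/r}\Big(\sum_{Q\in\mathcal D}|Q|^{(3r-4)/(r-1)}\Big)^{1-1/r}<\infty,$$
because $(3r-4)/(r-1)>1$. Integrating (13) and (14) yields $\mathrm{MISE}_n=O(1/n)$. This rate, obtained in [9] for $c_j=O(j^{-r})$ with $r>3$, therefore holds whenever $r>3/2$. It can fail at $r=3/2$: for the example with $E=(0,1)$, Theorem 5 and Fatou's lemma give $n\,\mathrm{MISE}_n\to\infty$.
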